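# False Alarms of Bootstrap Tests for the Subspace Correlated Across Multiple Data Sets: A Transition at $n^{7/3}$ Gaussian Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** **The dimension and structure of the subspace correlated across $P$ data sets can be estimated with two bootstrap tests, one for the eigenvalues and one for the eigenvectors of the composite coherence matrix. Both statistics are degenerate under the null hypothesis, so the usual justification of the bootstrap fails. We ask what their false-alarm probabilities actually are. In fixed dimension, for data with a density and finite fourth moments, each is asymptotically at most twice the nominal level. For $P\ge3$ Gaussian data sets of growing dimension $n$, with a fixed nondegenerate correlated part, the eigenvalue test has a phase transition in the number of samples $M$. It is asymptotically exact if $M\ge n^{7/3+\epsilon}$, and its false-alarm probability tends to zero if $n^{1+\epsilon}\le M\le n^{7/3-\epsilon}$. The eigenvector test behaves differently: for $M\ge n^{2+\epsilon}$ and many resamples, a nominal 5% becomes 0.22%.**

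## I. Introduction

A joint analysis of several data sets must decide which estimated correlations are real. Hasija, Lameiro, Marrinan and Schreier [1] gave conditions under which the composite coherence matrix contains the answer. Its eigenvalues above one count the correlated components, and the zero subvectors of its eigenvectors show which data sets do not take part. They test both properties with a bootstrap recipe common in signal processing [2]: a statistic $T$ is declared significant if its resampled value $T^*$ rarely satisfies $|T^*-T|\ge T$.

How often do these tests raise a false alarm? The question is not addressed in [1], and the nominal level need not be the answer. For example, the third experiment of [1] reports no error at all at 0 dB, with a nominal level of 0.05.

Existing theory gives little reassurance. The eigenvalue statistic is built on a multiple eigenvalue, for which the bootstrap is inconsistent [3], [4]. The eigenvector statistic has a vanishing first derivative, which also causes inconsistency [5]. In high dimension, El Karoui and Purdom [6] found the bootstrap unreliable except for well-separated simple eigenvalues. The positive results we know of change the resampling scheme or the resampled quantity [4], [5], [7], [8]. We analyze the unmodified tests. Our contributions are the following.

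- In fixed dimension, for data with a density and finite fourth moments, both tests have asymptotic false-alarm probability at most twice the nominal level.
- For $P\ge3$ Gaussian data sets with a fixed nondegenerate correlated part, growing dimension repairs the eigenvalue test when $M\ge n^{7/3+\epsilon}$. The bootstrap law of $T^*/2$ then estimates the law of $T$ consistently. The exponent $7/3$ cannot be lowered.
- In the same model, with $M\ge n^{2+\epsilon}$, we find the limiting level of the eigenvector test and a recalibration for it.

The factor two is related to bounds for averaged and posterior predictive $p$-values [9], [10]. Exactness comes from noise sensitivity in the sense of [11]. Related sensitivity results for the top eigenvector of a Wigner matrix appear in [12], [13]. We give a short proof, based on invariant theory, of the eigenvalue statement needed here. Our comparison with Gaussian matrices uses sequential conditioning, as does [14].

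Section II defines the tests. Sections III and IV treat fixed and growing dimension, and Section V evaluates the limits. The random matrix lemmas are proved in the Appendix.

## II. Problem Formulation

As in [1], we observe $M$ i.i.d. samples of $x_p=A_ps_p\in\mathbb R^n$, $p=1,\dots,P$, with $A_p$ invertible. The signal components have zero mean and unit variance. Only components with the same index can be correlated across data sets.

For a block matrix $A$, let $A_D$ be its block-diagonal part and $A_O=A-A_D$. The composite coherence matrix is $C=R_D^{-1/2}RR_D^{-1/2}$, where $R$ is the covariance of the stacked data. Changing the $A_p$ only conjugates $C$ and its estimates by block-diagonal orthogonal matrices. We therefore take $A_p=I$, so that $C=R$. Matrix norms are operator norms, and eigenvalues are listed in decreasing order.

Call a component *isolated* if it is uncorrelated with all others. Throughout, we work under the conditions for which the tests were designed:

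- $C$ has exactly $d\le n-1$ eigenvalues above one, and every data set has an isolated component.
- For the eigenvector test, $\lambda>1$ is a simple eigenvalue with unit eigenvector $u$, and the null hypothesis $u_p=0$ holds.

Let the rows of $S\in\mathbb R^{M\times nP}$ be the samples. Put $w_0=\mathbf 1$, and let $w_1,\dots,w_B$ be the independent multinomial count vectors of the resamples. The number $B$ is fixed. Let $\hat C_b$ be the coherence matrix of $\hat R_b=M^{-1}S^T\operatorname{diag}(w_b)S$. The two statistics are

$$T_b=\sum_{j=1}^P\big(\lambda_{d+j}(\hat C_b)-1\big)^2\qquad\text{and}\qquad T_b=\|\hat u_{b,p}\|^2,\tag{1}$$

where $\hat u_b$ is the eigenvector of $\hat C_b$ corresponding to $u$. At nominal level $\alpha\in(0,1)$, either test raises a false alarm if $K<\alpha B$, where

$$K=\#\{b\ge1:|T_b-T_0|\ge T_0\}=\#\{b\ge1:T_b\ge2T_0\text{ or }T_b=0\}.\tag{2}$$

For an exact Monte Carlo test, $K$ is uniform on $\{0,\dots,B\}$. The false-alarm probability is then
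$$\alpha_B=\lceil\alpha B\rceil/(B+1).$$

The estimate $\hat d$ of [1] is the first order that the eigenvalue test retains, capped at $n-1$. Put $E_b=\hat R_b-C$. In all our regimes $\|E_b\|\to0$, so orders below $d$ are rejected with probability tending to one. Asymptotically, false alarms are the only source of error in $\hat d$.

Expanding the inverse square root gives
$$\hat C_b=C+\Delta(E_b)+O(\|E_b\|^2),\qquad \Delta(E)=E-\tfrac12(E_DC+CE_D).$$
Let the columns of $U$ be an orthonormal basis of $\ker(C-I)$. Then $U^T\Delta(E)U=U^TE_OU$. Standard perturbation theory gives, for $j\le P$ and a suitable sign of $\hat u_b$,

$$\lambda_{d+j}(\hat C_b)-1=\lambda_j\big(U^T(E_b)_OU\big)+O(\|E_b\|^2),\tag{3}$$

$$\hat u_b=u+(\lambda I-C)^+\Delta(E_b)u+O(\|E_b\|^2).\tag{4}$$

The constants depend only on $P$ and the gaps between distinct eigenvalues of $C$. If $e$ is the coordinate vector of an isolated component of data set $p$, then $Ce=e$ and $e^TE_Du=0$. Hence

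$$e^T(\lambda I-C)^+\Delta(E)u=\frac{e^TEu}{\lambda-1}.\tag{5}$$

**Example.** Suppose that $\sqrt M\hat u_{0,p}$ has a scalar normal limit $Z$. Then $(MT_0,MT_1)$ converges to $(Z^2,(Z+Z')^2)$, with $Z'$ an independent copy of $Z$. The bootstrap distribution stays random in the limit. However, $(Z+Z')^2/2$ has the same unconditional law as $Z^2$. The factor two in (2) is thus the right one, and our analysis starts from this observation.

## III. False Alarms in Fixed Dimension

**Theorem 1.** *Let $P\ge2$ and $n$ be fixed, and let the stacked signal have a density and finite fourth moments. Then both tests satisfy*
$$\limsup_{M\to\infty}\Pr(K<\alpha B)\le2\alpha_B .$$

*Proof.* By the bootstrap central limit theorem [15],
$$\sqrt M(E_0,E_1,\dots,E_B)\Rightarrow(Z^0,Z^0+Z^1,\dots,Z^0+Z^B),$$
where the $Z^b$ are i.i.d. centered Gaussian matrices. By (3) or (4), $MT_b-f(\sqrt ME_b)\to0$ in probability. Here $f$ is continuous and $f(tE)=t^2f(E)$ for $t>0$.

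We first exclude ties. For the eigenvalue test, take isolated components $e,e'$ in different data sets. Restriction to their span gives $f(Z^0)\ge(e^TZ^0e')^2$. For the eigenvector test, (5) gives $f(Z^0)\ge(e^TZ^0u)^2/(\lambda-1)^2$. Both Gaussian variables have positive variance because the signal has a density. So $f(Z^0)>0$ almost surely, and polar coordinates show that its law has no atoms.

Put $Z=Z^0$ and $Z'=(Z^0+Z^1)/\sqrt2$. Their joint law is absolutely continuous with respect to the product of the marginals, so $f(Z)\ne f(Z')$ almost surely. By (2), $K$ converges in law to a variable that, given $Z$, is binomial with parameters $B$ and
$$\pi(Z)=\Pr\big(f(Z')\ge f(Z)\mid Z\big).$$

Fix $t$ and let $\mathcal A=\{z:\pi(z)\le t\}$. The pair $(Z,Z')$ is conditionally i.i.d. given a common Gaussian summand. Jensen's inequality and exchangeability give

$$\Pr(Z\in\mathcal A)^2\le\Pr(Z,Z'\in\mathcal A)\le2\Pr\big(Z\in\mathcal A,\ f(Z')\ge f(Z)\big)\le2t\Pr(Z\in\mathcal A).$$

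Thus $\Pr(\pi(Z)\le t)\le2t$. Let $V$ be the $\lceil\alpha B\rceil$th smallest of $B$ independent uniform variables, independent of $Z$. The limiting false-alarm probability is $\Pr(\pi(Z)<V)\le2\,\mathbb EV=2\alpha_B$. ∎

In particular, $\liminf\Pr(\hat d=d)\ge1-2\alpha_B$, although the bootstrap is inconsistent.

## IV. False Alarms in Growing Dimension

We now let $n\to\infty$ under the following assumption.

**Assumption G.** The signals are jointly Gaussian. The number $P\ge3$, the number of non-isolated components and their correlations are fixed. The matrix $H$, defined as $C-I$ restricted to the non-isolated components, is nonsingular. The case $C=I$ is allowed.

Data set $p$ then has $n_p=n-O(1)$ isolated components. Their samples form a standard Gaussian matrix $X_p\in\mathbb R^{M\times n_p}$. Put $X=(X_1,\dots,X_P)$ and $[c]=X^T\operatorname{diag}(c)X$ for $c\in\mathbb R^M$. Also put

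$$\sigma=\sqrt{n(P-1)},\qquad\tau=\sqrt{n/M},\qquad\theta=n/\sqrt M .$$

Order symbols for random quantities are understood in probability. The symbol $\tilde O(x)$ means $O(M^\delta x)$ for every $\delta>0$.

The multinomial weights satisfy $\|w_b\|_\infty=O(\log M)$ and

$$\frac{w_b^Tw_{b'}}M=1+1_{\{b=b'\ge1\}}+O(M^{-1/2}),\qquad\frac1M\sum_mw_{b,m}^3\to5\quad(b\ge1).\tag{6}$$

Let $Y$ be standard Gaussian and independent of $c$ and $A$, where $Y$ and $A$ have $M$ rows and at most $r$ columns. The usual net argument [16] gives

$$\|Y^T\operatorname{diag}(c)Y-(\mathbf 1^Tc)I\|=O(\|c\|_2\sqrt r+\|c\|_\infty r),\qquad\|A^TY\|=O(\|A\|\sqrt r).\tag{7}$$

In particular, $\|E_b\|=\tilde O(\tau)$.

### A. Test for the eigenvalues of $C$

A *hollow Gaussian matrix* $G$ is a symmetric matrix with zero diagonal blocks of sizes $n_1,\dots,n_P$ and independent standard normal entries above them. We first compare the data with such matrices.

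**Lemma 1.** *Let $M\ge n^{1+\epsilon}$. Let $a_0,\dots,a_B\in\mathbb R^M$ be independent of $X$, with $\|a_b\|_\infty=\tilde O(M^{-1/2})$ and $a_b^Ta_{b'}=1_{\{b=b'\}}+O(M^{-1/2})$. Then there are independent hollow Gaussian matrices $G^0,\dots,G^B$ with $[a_b]_O=G^b+\tilde O(\theta)$.*

*Proof.* For $q\ge2$, form $W_q$ by placing the matrices $\operatorname{diag}(a_b)X_p$, for $p<q$ and all $b$, side by side. Write $W_q=Q_q\Gamma_q^{1/2}$, where $\Gamma_q=W_q^TW_q$ and $Q_q$ has orthonormal columns. By (7), $\Gamma_q=I+\tilde O(\tau)$.

Given the $a_b$ and $X_1,\dots,X_{q-1}$, the matrix $Q_q^TX_q$ is standard Gaussian. Take its blocks as the $G^b_{pq}$. The corresponding blocks of the $[a_b]$ form

$$W_q^TX_q=\Gamma_q^{1/2}\,Q_q^TX_q .\tag{8}$$

The difference is $\tilde O(\tau\sqrt n)=\tilde O(\theta)$. ∎

**Theorem 2.** *Let Assumption G hold, fix $\epsilon>0$, and consider the eigenvalue test.*

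*a) If $M\ge n^{7/3+\epsilon}$, then $K$ converges in law to the uniform distribution on $\{0,\dots,B\}$. The false-alarm probability tends to $\alpha_B$.*

*b) If $n^{1+\epsilon}\le M\le n^{7/3-\epsilon}$, then $\Pr(K=B)\to1$. The false-alarm probability tends to zero.*

*Proof.* Put $t_0=\sqrt{MT_0}$ and $t_b=\sqrt{MT_b/2}$ for $b\ge1$. Let
$$F(G)=\Big(\sum_{j\le P}\lambda_j(G)^2\Big)^{1/2}.$$
This function is $\sqrt P$-Lipschitz in the operator norm. By polar coordinates, the distribution function $\Psi$ of $F(G)$ is continuous and strictly increasing on $[0,\infty)$.

*Case a).* Apply Lemma 1 to $a_0=w_0/\sqrt M$ and $a_b=(w_b-w_0)/\sqrt M$. Put $F_0=F(G^0)$ and $F_b=F((G^0+G^b)/\sqrt2)$. Each has distribution function $\Psi$. By (3),

$$t_b=F_b+\tilde O(\theta)=F_b+o(n^{-1/6-\epsilon/4}).$$

Lemma 2 in Appendix A therefore gives $\Psi(t_b)-\Psi(F_b)\to0$.

Fix $z\in(0,1)$. Let $\phi$ equal one up to $\Psi^{-1}(z)$, decrease linearly to zero over an interval of length $n^{-1/3}$, and vanish afterwards. By Lemma 2, $\phi(F(G))-1_{\{\Psi(F(G))\le z\}}\to0$ in $L^2$. The Lipschitz constant of $\phi\circ F$ is $O(n^{1/3})=o(\sqrt n)$. Lemma 3 in Appendix B now gives

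$$\Pr\big(\Psi(F_b)\le z\mid G^0\big)\to z\quad\text{in }L^2,\qquad b\ge1.$$

Given $G^0$, the variables $F_1,\dots,F_B$ are independent and $F_0$ is known. It follows that

$$\big(\Psi(t_0),\dots,\Psi(t_B)\big)\Rightarrow\text{i.i.d. uniform variables on }[0,1].\tag{9}$$

With probability tending to one, $K$ counts the $b\ge1$ with $t_b\ge t_0$. This proves a).

*Case b).* Lemma 5 in Appendix D, together with (6), gives

$$\frac{t_0}{\sqrt P}=2\sigma+(P-2)\theta+o(\theta),\qquad\frac{t_b}{\sqrt P}=2\sigma+\frac5{\sqrt8}(P-2)\theta+o(\theta)\quad(b\ge1).\tag{10}$$

Here the fluctuation of $\|w_b\|_2$ contributes only $O(\tau)=o(\theta)$. Since $5>\sqrt8$ and $P\ge3$, all $t_b$ exceed $t_0$ with probability tending to one. ∎

The exponent comes from comparing two scales. The statistic $F(G)$ fluctuates on the scale $n^{-1/6+o(1)}$. The third moment of the bootstrap weights displaces it by an amount of order $n/\sqrt M$. These scales meet at $M=n^{7/3}$.

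**Corollary 1.** *Let $\Pr^*$ denote probability given the data. In case a), $\Pr(\hat d=d)\to1-\alpha_B$ and*
$$\sup_t\big|{\Pr}^*(T_1/2\le t)-\Pr(T_0\le t)\big|\to0$$
*in probability. In case b), $\Pr(\hat d=d)\to1$ and this supremum tends to one in probability.*

*Proof.* The statements about $\hat d$ follow from Section II. By (9) with $B=2$, the first two moments of $\Pr^*(\Psi(t_1)\le z)$ tend to $z$ and $z^2$. So it tends to $z$ in probability, uniformly in $z$ by monotonicity. The same limit holds for $\Pr(\Psi(t_0)\le z)$. In case b), use a threshold midway between the two centers in (10). ∎

### B. Test for the eigenvectors of $C$

The second test has the same decision rule, but its statistic remains correlated with its resampled values. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *Let Assumption G hold and $M\ge n^{2+\epsilon}$ for some $\epsilon>0$. For the eigenvector test, $K$ converges in law to a binomial variable with parameters $B$ and $\Phi(-V/\sqrt3)$, where $V$ is standard normal. As $B\to\infty$, the limiting false-alarm probability tends to*
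$$\Phi\big(\sqrt3\,\Phi^{-1}(\alpha)\big).$$

*Proof.* The vector $u$ is supported on the non-isolated components. Hence $y=Su/\sqrt\lambda$ is standard Gaussian and independent of $X_p$. Put $z_b=M^{-1/2}X_p^T\operatorname{diag}(w_b)y$.

Multiply the $p$th subvector of (4) by $\sqrt M$. By (5), the isolated coordinates of the linear term form $\sqrt\lambda\,z_b/(\lambda-1)$. Its other coordinates involve a submatrix of $\sqrt ME_b$ of fixed size and are $O(1)$. The remainder is $\tilde O(\theta)=o(1)$. Thus

$$MT_b=\frac{\lambda}{(\lambda-1)^2}\|z_b\|^2+o(\sqrt n).$$

Given $y$ and the weights, the rows of $(z_0,\dots,z_B)$ are i.i.d. centered Gaussian. By (6), their covariances are $1+1_{\{b=b'\ge1\}}+O(M^{-1/2})$. The central limit theorem shows that

$$\frac{\|z_0\|^2-n_p}{\sqrt{2n_p}},\qquad\frac{\|z_b\|^2/2-n_p}{\sqrt{2n_p}}\quad(b\ge1)$$

converge jointly to standard normal variables $V,V_1,\dots,V_B$. The correlation of $V$ with each $V_b$ is $1/2$, and that of two distinct $V_b$ is $1/4$.

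We may therefore write $V_b=(V+\sqrt3N_b)/2$, with $V,N_1,\dots,N_B$ independent standard normal. The event $V_b\ge V$ is $N_b\ge V/\sqrt3$, which proves the first claim. The second follows from the law of large numbers. ∎

## V. Numerical Results

The table evaluates the limits above for $B\to\infty$. It contains no simulations. The last column is the nominal level $\Phi(\Phi^{-1}(\alpha)/\sqrt3)$ that gives the eigenvector test the limiting level $\alpha$.

| $\alpha$ | Bound of Theorem 1 | Theorem 2a | Theorem 2b | Theorem 3 | Recalibrated level |
|---|---|---|---|---|---|
| 0.10 | 0.20 | 0.10 | 0 | 0.013 | 0.230 |
| 0.05 | 0.10 | 0.05 | 0 | 0.0022 | 0.171 |
| 0.01 | 0.02 | 0.01 | 0 | 0.000028 | 0.090 |

## VI. Conclusion

The tests of [1] control false alarms within a factor of two in fixed dimension, despite the inconsistency of the bootstrap. Under Assumption G, the eigenvalue test is asymptotically exact above the exponent $7/3$, and its false-alarm probability vanishes for exponents between $1$ and $7/3$. We have not treated the window $M=n^{7/3+o(1)}$, or growing dimension with $P=2$ or non-Gaussian data. We also do not know whether the factor two in Theorem 1 can be removed for these statistics.

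## Appendix

Throughout, $P\ge3$ is fixed and $n_p=n-O(1)$. A hollow Gaussian matrix $G$ is a standard Gaussian vector in the space $\mathcal H$ of symmetric matrices with zero diagonal blocks, with inner product $\frac12\operatorname{tr}(AA')$. We regard $G$ as a principal submatrix of the corresponding matrix $\bar G$ with all blocks of size $n$.

### A. Anti-concentration at the spectral edge

The variance matrix of $\bar G/\sigma$ is doubly stochastic with entries $O(1/n)$. Its eigenvalues are $1$ (simple), $0$ and $-1/(P-1)$. The rigidity theorem of Erdős, Knowles, Yau and Yin [17, Theorem 7.6] therefore applies. For every $\delta>0$ and large $n$, with probability at least $1-n^{-10}$,

$$|\lambda_j(\bar G)/\sigma-\gamma_j|\le n^{\delta-2/3}\min(j,nP+1-j)^{-1/3}\quad\text{for all }j.$$

Here $\gamma_j$ are the decreasing quantiles of the semicircle law on $[-2,2]$, so $2-\gamma_j\asymp(j/n)^{2/3}$. Apply this with $\delta/2$ and use interlacing. With the same probability, the eigenvalues of $G$ satisfy

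$$\|G\|\le3\sigma,\qquad|\lambda_j-2\sigma|\le n^{\delta-1/6}\ \ (j\le P),\qquad2\sigma-\lambda_j\gtrsim n^{-1/6}j^{2/3}\ \ (j\ge n^\delta).\tag{11}$$

**Lemma 2.** *For every $\beta>0$, $\ \sup_t\Pr(|F(G)-t|\le n^{-1/6-\beta})\to0$.*

*Proof.* Fix $0<\delta<\min(\beta,1/6)$ and put $\omega=n^{\delta-1/6}$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes below $2\sigma-2\omega$, equals one above $2\sigma-\omega$, and has $|\chi'|\le2/\omega$. Consider the vector field $V(G)=\chi(G)_O$ on $\mathcal H$.

Let $\xi=\langle G,V\rangle-\operatorname{div}V$. Gaussian integration by parts [18, Section 1.3] gives, for bounded Lipschitz $\psi$,

$$\mathbb E\,\partial_V\psi=\mathbb E\,\psi\xi,\qquad\mathbb E\xi^2\le\mathbb E\langle V,V\rangle+\mathbb E\|DV\|_{\rm HS}^2 .\tag{12}$$

The derivative of $G\mapsto\chi(G)$ on symmetric matrices has the divided differences $\chi[\lambda_j,\lambda_k]$ as its eigenvalues. Hence $\|DV\|^2_{\rm HS}\le\sum_{j,k}\chi[\lambda_j,\lambda_k]^2$.

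On the event (11), $\lambda_k\le2\sigma-4\omega$ for all $k>J$, with some $J\asymp n^{3\delta/2}$. If $\chi(\lambda_j)\ne0$ and $k>J$, then $\lambda_j-\lambda_k\ge(2\sigma-\lambda_k)/2$. Therefore

$$\|DV\|_{\rm HS}^2\lesssim\frac{J^2}{\omega^2}+J\sum_{k>J}n^{1/3}k^{-4/3}\lesssim n^{1/3+\delta},$$

and $\langle V,V\rangle\le J$. Outside this event both quantities are $O(n^3)$. So $\mathbb E\xi^2\lesssim n^{1/3+\delta}$.

We next bound $\partial_VF$ from below on (11). For $j\le P$, the directional derivative of $\lambda_j$ is $v^TVv$ for some unit eigenvector $v$ of $\lambda_j$. Let $v_{(p)}$ be $v$ with all blocks except the $p$th set to zero. Then $v_{(p)}^TGv_{(p)}=0$. Since $\chi(G)\preceq(G+3\sigma I)/(5\sigma-2\omega)$, for large $n$,

$$v^TVv=1-\sum_pv_{(p)}^T\chi(G)v_{(p)}\ge1-\frac{3\sigma}{5\sigma-2\omega}\ge\frac13 .$$

Thus $\partial_VF\ge1/3$ on (11), while $|\partial_VF|\le\sqrt P$ always. Apply (12) to $F-t$ truncated to $[-h,h]$. This gives
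$$\Pr(|F-t|\le h)\lesssim h\,n^{1/6+\delta/2}+n^{-10}.$$
Take $h=n^{-1/6-\beta}$. ∎

### B. Noise sensitivity of invariant statistics

**Lemma 3.** *Let $\psi:\mathcal H\to[0,1]$ be invariant under conjugation by block-diagonal orthogonal matrices. Suppose it is $L$-Lipschitz in the operator norm, with $L=o(\sqrt n)$. If $G'$ is an independent copy of $G$, then*
$$\operatorname{Var}\,\mathbb E\big[\psi((G+G')/\sqrt2)\mid G\big]\to0 .$$

*Proof.* Let $h_k$ be the component of degree $k$ in the Hermite expansion of $\psi$. The variance equals $\sum_{k\ge1}2^{-k}\|h_k\|_2^2$. It suffices to show $\|h_k\|_2\to0$ for each fixed $k\ge1$. Integration by parts gives
$$k\|h_k\|_2^2=\mathbb E\langle\nabla\psi,\nabla h_k\rangle\le L\,\mathbb E\|\nabla h_k\|.$$
It remains to prove the operator norm bound

$$\mathbb E\|\nabla h_k\|\lesssim_kn^{-1/2}\|h_k\|_2 .\tag{13}$$

The polynomial $h_k$ is invariant, and so is its leading homogeneous part $g$. With $Z=G+\mathrm iG'$, the integral formula for Hermite polynomials reads $h_k(G)=\mathbb E[g(Z)\mid G]$. The symmetric coefficient tensor of $g$ is invariant, has $2k$ indices, and has Euclidean norm $O_k(\|h_k\|_2)$.

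By the first fundamental theorem for orthogonal groups [19], invariant tensors are spanned by pairings of the $2k$ indices, where each pair carries the identity matrix of one block. There are $O_k(1)$ such tensors. Each has squared norm $(1+o(1))n^k$, and distinct ones have inner product at most $n^{k-1}$. The coefficients of $g$ in this spanning set are therefore $O_k(n^{-k/2}\|h_k\|_2)$.

Each pairing gives a product of traces
$$\operatorname{tr}(Z_{p_1p_2}Z_{p_2p_3}\cdots Z_{p_\ell p_1}),$$
with lengths $\ell\ge1$ summing to $k$. Such a trace is a sum of at most $n^\ell$ monomials, each repeated $O_\ell(1)$ times. Distinct monomials in independent circular complex Gaussians are orthogonal. So the trace has $L^2$ norm $O(n^{\ell/2})$, and hypercontractivity gives the same bound in every fixed $L^r$.

The gradient of the trace has operator norm $O(\|Z\|^{\ell-1})$, which is $O(n^{(\ell-1)/2})$ in every fixed $L^r$. By the product rule and Hölder's inequality, the gradient of each product has expected operator norm $O_k(n^{(k-1)/2})$. This proves (13). ∎

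### C. Eigenvectors near the edge

Schultz [20] proved that independent real Gaussian matrices converge strongly to their free limits: the norm of every polynomial in them converges almost surely to the corresponding free norm. This extends to polynomials with coefficients in a fixed matrix algebra. For the blocks $\bar G_{pq}/\sqrt n$, the limits are the circular operators $\ell_{pq}+\ell_{qp}^*$, where the $\ell_{pq}$, $p\ne q$, are isometries with mutually orthogonal ranges. The argument below resembles the study of extremal eigenstates in [21].

**Lemma 4.** *Let $\eta\to0$, and let $\mathcal V$ be the spectral subspace of $G$ for $[(2-\eta)\sigma,\infty)$. For distinct $p,q,r$, uniformly over unit vectors $v\in\mathcal V$,*
$$v_p^TG_{pr}G_{rq}v_q=\frac{3n}{P(P-1)}+o(n).$$

*Proof.* Pad $v$ with zeros. The $O(1)$ additional rows of $\bar G$ are independent of $\mathcal V$, and $\dim\mathcal V=o(n)$ by (11). Replacing $G$ by $\bar G$ thus changes the left side by $o(n)$.

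Let $L$ be the operator matrix with entries $L_{pq}=\ell_{pq}/\sqrt{P-1}$ and zero diagonal. It is an isometry, and the limit of $\bar G/\sigma$ is $\mathcal G=L+L^*$. For a unit vector $x$, put
$$\rho^2=\|Lx-x\|^2=\langle x,(2-\mathcal G)x\rangle.$$
Up to errors $O(\rho)$, the relation $x_p=\sum_rL_{pr}x_r$ gives
$$\|x_p\|^2=\frac{1-\|x_p\|^2}{P-1},\qquad L_{pr}^*x_p=\frac{x_r}{P-1}.$$
With the same accuracy, $\|x_p\|^2=1/P$ and $\mathcal G_{rp}x_p=L_{rp}x_p+x_r/(P-1)$. The ranges of $L_{rp}$ and $L_{rq}$ are orthogonal, so
$$\langle\mathcal G_{rp}x_p,\mathcal G_{rq}x_q\rangle=\frac3{P(P-1)^2}+O(\rho).$$

Let $\mathcal Y$ be the self-adjoint operator whose quadratic form on unit vectors is the real part of the left side minus $3/(P(P-1)^2)$. For each $t>0$, we obtain $\mathcal G\pm t\mathcal Y\preceq2+O(t^2)$.

By strong convergence, the same inequalities hold for the matrices, up to $o(1)$. Since $v^T\bar Gv/\sigma\ge2-\eta$, the matrix version of $\mathcal Y$ has quadratic form $O(t)+o(1)/t$ at $v$. Let $n\to\infty$ and then $t\to0$. ∎

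### D. Location of the edge to second order

**Lemma 5.** *Let Assumption G hold and $n^{1+\epsilon}\le M\le n^{7/3-\epsilon}$. Fix $b\ge0$, and put $w=w_b$, $a=w/\|w\|_2$ and $\kappa=\sum_ma_m^3$. Then, for $j\le P$,*
$$\frac M{\|w\|_2}\big(\lambda_{d+j}(\hat C_b)-1\big)=2\sigma+(P-2)n\kappa+o(\theta).$$

*Proof.* Condition on $w$ and drop the index $b$. By (6), $\kappa=O(M^{-1/2})$. Use the construction of Lemma 1 for the single vector $a$, and write $G_q=Q_q^TX_q$.

Put $\eta=\sqrt\tau$, so that $n^{-1/3}\le\eta\le n^{-\epsilon/4}$, and let $\mathcal V$ be as in Lemma 4. Let $\mathcal W_p$ be spanned by the vectors $v_p$ and $G_{pq}v_q$, for $v\in\mathcal V$ and all $q$. By (11), $\mathcal W=\bigoplus_p\mathcal W_p$ has dimension $O(n\eta^{3/2})$.

*Step 1: Other weighted covariances.* We claim that if $c$ depends only on $w$ and $\|c\|_\infty=\tilde O(1/M)$, then

$$\text{the compression of }\ [c]-(\mathbf 1^Tc)I-(a^Tc)G\ \text{ to }\mathcal W\text{ has norm }o(\tau).\tag{14}$$

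Let the $G'_q$ be fresh standard Gaussian matrices. Put $\tilde X_1=X_1$ and $\tilde X_q=X_q+Q_q(G'_q-G_q)$. Given all earlier blocks, $\tilde X_q$ and $G_q$ are independent standard Gaussian matrices. So $\tilde X$ is standard Gaussian and independent of $G$. Also $\|X-\tilde X\|=O(\sqrt n)$.

Write $[c]^\sim=\tilde X^T\operatorname{diag}(c)\tilde X$, and let $J_p$ select the $p$th block. For $p<q$, the bounds (7) give

$$X_p^T\operatorname{diag}(c)\tilde X_q=[c]^\sim_{pq}+\tilde O(\tau^2),$$
$$X_p^T\operatorname{diag}(c)Q_q=(a^Tc)J_p+\tilde O(\tau M^{-1/2}),$$
$$J_pG'_q=J_pQ_q^T\tilde X_q=[a]^\sim_{pq}+\tilde O(\theta).$$

The first and third estimates use the independence of $X_p-\tilde X_p$ and $\tilde X_q$. The last two use $Q_q=W_q\Gamma_q^{-1/2}$.

For the diagonal blocks, $Q_q$ is independent of $\tilde X_q$, so $\|\tilde X_q^T\operatorname{diag}(c)Q_q\|=\tilde O(\sqrt n/M)$. Hence $[c]_{qq}=[c]^\sim_{qq}+\tilde O(\tau^2)$. Together,

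$$[c]=[c]^\sim+(a^Tc)\big(G-[a]^\sim_O\big)+\tilde O(\tau^2).$$

The space $\mathcal W$ is independent of $\tilde X$. By (7), both $[c]^\sim-(\mathbf 1^Tc)I$ and $(a^Tc)[a]^\sim_O$ compress to $\tilde O(\tau\eta^{3/4})=o(\tau)$. This proves (14).

*Step 2: The shift.* Expanding (8) gives
$$W_q^TX_q=G_q+\tfrac12(\Gamma_q-I)G_q+\tilde O(\tau\theta).$$
Here $\Gamma_q$ is a principal submatrix of $[c]$ with $c_m=a_m^2$, for which $\mathbf 1^Tc=1$ and $a^Tc=\kappa$. By (14) and Lemma 4, uniformly over unit $v\in\mathcal V$,

$$v^T([a]_O-G)v=\kappa\sum_q\ \sum_{p,r<q,\ p\ne r}v_p^TG_{pr}G_{rq}v_q+o(\theta)=(P-2)n\kappa+o(\theta),\tag{15}$$

because the sum has $2\binom P3$ terms.

*Step 3: Whitening and the correlated components.* Fix $\zeta\ne0$. Put $\nu=2\sigma+(P-2)n\kappa+\zeta\theta$ and $\mu=\nu\|w\|_2/M=O(\tau)$. The number of eigenvalues of $\hat C$ above $1+\mu$ equals the number of positive eigenvalues of $\hat R_O-\mu\hat R_D$.

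Label the isolated components by $0$ and the others by $1$. The $11$ block of this matrix is $H+\tilde O(\tau)$. With probability tending to one, it is nonsingular with $d$ positive eigenvalues. Taking its Schur complement shows that the count is $d$ plus the number of eigenvalues above $\nu$ of

$$A=[a]_O-\nu(E_D)_{00}-\frac M{\|w\|_2}(E_O)_{01}H^{-1}(E_O)_{10}+\tilde O(\tau\theta).$$

The second and third terms have norm $\tilde O(\theta)$. On $\mathcal V$, the second compresses to $o(\theta)$ by (14) with $c=w/M$.

For the third term, each entry of $(E_O)_{10}v$ is a sum of terms $M^{-1}y^T\operatorname{diag}(w)X_pv_p$, where $y$ is standard Gaussian and independent of $X$. By (7), these are $\tilde O(\tau\eta^{3/4})$, uniformly over unit $v\in\mathcal V$. So the third term also compresses to $o(\theta)$. With (15), this gives
$$A=G+(P-2)n\kappa I+Y,$$
where $\|Y\|=\tilde O(\theta)$ and the compression of $Y$ to $\mathcal V$ is $o(\theta)$.

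*Step 4: The largest eigenvalues.* Since $\theta\ge n^{-1/6+\epsilon/2}$, (11) gives $\lambda_j(G)=2\sigma+o(\theta)$ for $j\le P$. Restricting to the top $P$ eigenvectors of $G$ gives $\lambda_P(G+Y)\ge2\sigma-o(\theta)$.

For the upper bound, let $v$ be a unit vector whose component orthogonal to $\mathcal V$ has norm $x$. Then

$$v^T(G+Y)v\le\lambda_1(G)+o(\theta)-\tfrac12\eta\sigma x^2+3\|Y\|x\le2\sigma+o(\theta),$$

because $\|Y\|^2/(\eta\sigma)=\tilde O(\theta\eta)=o(\theta)$.

Thus the top $P$ eigenvalues of $A$ equal $2\sigma+(P-2)n\kappa+o(\theta)$. With probability tending to one, the count in Step 3 is $d$ if $\zeta>0$ and at least $d+P$ if $\zeta<0$. Since $\zeta$ was arbitrary, the lemma follows. ∎
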